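# Model Function Based Conditional Gradient Method with Vanishing Friction: Convergence of the Whole Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malitsky and Ochs extended the Conditional Gradient Method to non-smooth non-convex problems by means of model functions, and proved that all limit points are stationary. We strengthen this to convergence of the whole sequence. No step size rule achieves this for their iteration, so we add to each subproblem a small linear term that acts like dry friction. An iteration still consists of one subproblem and one Armijo search. If the friction vanishes slowly enough, the iterates converge to a stationary point of every Kurdyka–Łojasiewicz objective in their framework. The compact convex constraint set, the growth function and the vanishing subproblem errors are arbitrary. For quadratic growth functions, friction of size $k^{-b}$ guarantees convergence on all semi-algebraic problems if and only if $b\le 1/3$. We also prove rates for the objective values and the iterates.

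## 1 Introduction

The Conditional Gradient (Frank–Wolfe) Method is used when linear minimization over the constraint set $C$ is much cheaper than projection, as it is for a nuclear norm ball. Malitsky and Ochs [16] replaced the linearization of the objective $f$ by any convex *model function* $f_{\bar x}$ with

$$|f(x)-f_{\bar x}(x)|\le\omega(\|x-\bar x\|),\qquad \omega(t)=o(t).$$

Their method minimizes $f_{x_k}$ over $C$ and performs an Armijo search towards the minimizer. Their main theorem states that every limit point of the iterates is stationary and that $f(x_k)$ tends to its value.

The iterates themselves may keep moving. For proximal methods this is excluded by the Kurdyka–Łojasiewicz (KL) inequality, which holds for all semi-algebraic functions. That argument compares the length of a step with the size of a subgradient. A Conditional Gradient step admits no such comparison, since a tiny gradient can produce a long step.

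In this paper we restore convergence with the update

$$
\begin{aligned}
y_k&\in\operatorname*{argmin}_{x\in C}\ f_{x_k}(x)+\langle u_k,x\rangle,\\
x_{k+1}&=x_k+\gamma_k(y_k-x_k),\\
u_{k+1}&=P_{\sigma_{k+1}}(u_k+x_{k+1}-x_k).
\end{aligned}
$$

Here $P_\sigma$ clips a vector to length at most $\sigma$, and $\sigma_k\downarrow0$ is fixed in advance. The choice $\sigma_k\equiv0$ gives the method of [16].

One may picture $z_k=x_k-u_k$ as a weight tied to $x_k$ by a leash of length $\sigma_k$. The iterate can zigzag within reach of the leash, but dragging the weight costs $\sigma_k$ units of objective decrease per unit length. We show that, under the KL inequality, the remaining decrease pays only for a path of finite length. Since the friction vanishes, the limit is exactly stationary.

## 2 Contributions and Related Work

The model functions used here come from [10, 18] and entered Conditional Gradient methods in [16]. For smooth non-convex problems, the best Frank–Wolfe gap decays like $k^{-1/2}$ [14]. There are versions for Hölder gradients [11] and, up to a logarithm, for non-linear composite problems [20]. These bounds do not imply convergence of the iterates, which can fail even for smooth convex objectives [5].

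The convergence results for projection-free iterates that we know of need special structure. Rinaldi and Zeffiro [19] treat smooth KL problems under a slope condition on the search directions, which they verify for suitable methods on polytopes and on certain smooth sets. Aktas and Kroer [2] treat the maximization of a strongly convex function under the KL property. For convex problems, a solution can be selected by Tikhonov regularization [12, 13].

For model functions, the closest result is due to Mukkamala, Fadili and Ochs [17]. It needs a Bregman proximal oracle, a model error bounded by the Bregman distance, and regularity of the model with respect to its center. Inexact proximal steps also have a KL theory [4, 8], and one could approximate them by inner Conditional Gradient loops as in [15]. A KL analysis with approximate subgradients, for bundle, penalty and moving balls methods, is given in [21].

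We prove *convergence of the whole sequence in the full framework of [16], with one subproblem per iteration and no proximal oracle* (Theorem 3). The only extra hypothesis on the problem is the KL property of $f$ itself. The models may depend on their centers in any way, and the errors need not be summable. We know of no earlier single-loop Conditional Gradient method with this guarantee, even for polynomials over general semi-algebraic compact convex sets. We also prove *rates* (Theorem 5), determine the *fastest admissible power-law decay of the friction* (Theorem 6), and show that *changing only the step sizes cannot work* (Proposition 8).

Several ingredients are borrowed. Adly and Attouch [1] used a fixed dry friction in inertial proximal methods to obtain finite length and approximately critical limits. The update of $u_k$ is the stop operator from the theory of hysteresis [9]. Lemma 9 is a variant of the principle of [10] that a small model improvement yields a nearby point with a small subgradient. The uniformization of the KL inequality is from [7], and the proof of Theorem 3(i) ends as in [16].

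## 3 Sequential Model Minimization with Friction

We study $\min_{x\in C}f(x)$ under the assumptions of [16].

**Assumption 1.** The set $C\subset\mathbb R^N$ is non-empty, compact and convex, with diameter at most $D>0$. The function $f:\mathbb R^N\to(-\infty,+\infty]$ is proper, lower semi-continuous (lsc) and bounded below, and $\operatorname{dom}f\subset C$.

A *growth function* is a continuous $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)=o(t)$ as $t\downarrow0$.

**Assumption 2 (models).** For some growth function $\omega$, every $\bar x\in\operatorname{dom}f$ admits a proper lsc convex function $f_{\bar x}$ with $\operatorname{dom}f_{\bar x}=\operatorname{dom}f$ and

$$|f(x)-f_{\bar x}(x)|\le\omega(\|x-\bar x\|)\qquad\text{for all }x\in\operatorname{dom}f .$$

Each iteration may use any such model at the current point. We write $\xi\in\hat\partial f(\bar x)$ if $f(\bar x)$ is finite and $f(x)\ge f(\bar x)+\langle\xi,x-\bar x\rangle+o(\|x-\bar x\|)$. The point $\bar x$ is *stationary* if $0\in\hat\partial f(\bar x)$.

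For $\sigma\ge0$, let $P_\sigma$ be the projection onto the Euclidean ball of radius $\sigma$ about $0$. The line search uses the Huber function

$$H_\sigma(e)=\max_{\|u\|\le\sigma}\Big(\langle u,e\rangle-\tfrac12\|u\|^2\Big)=\tfrac12\|P_\sigma e\|^2+\sigma\|e-P_\sigma e\|. \tag{1}$$

It is convex, $\sigma$-Lipschitz and non-decreasing in $\sigma$. Its gradient is the $1$-Lipschitz map $P_\sigma$.

> **Algorithm 1 (Model Based Conditional Gradient Method with Friction).**
>
> **Parameters:** $\rho,\delta\in(0,1)$, $\tilde\gamma\in(0,1]$, and a non-increasing sequence $\sigma_k\in[0,1]$ with limit $0$.
>
> **Initialization:** $x_0\in\operatorname{dom}f$ and $u_0=0$.
>
> **Update ($k\ge0$):**
>
> 1. Find an approximate minimizer $y_k\in\operatorname{dom}f$ of $f_{x_k}+\langle u_k,\cdot\rangle$. Set $d_k=y_k-x_k$ and
> $$\Delta_k=f_{x_k}(x_k)-f_{x_k}(y_k)-\langle u_k,d_k\rangle .$$
> 2. If $\Delta_k\le0$, set $\gamma_k=0$. Otherwise let $\gamma_k$ be the first $\gamma$ among $\tilde\gamma,\tilde\gamma\delta,\tilde\gamma\delta^2,\dots$ with
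> $$f(x_k+\gamma d_k)+H_{\sigma_k}(u_k+\gamma d_k)\le f(x_k)+\tfrac12\|u_k\|^2-\rho\gamma\Delta_k. \tag{ALS}$$
> 3. Set $x_{k+1}=x_k+\gamma_kd_k$ and $u_{k+1}=P_{\sigma_{k+1}}(u_k+\gamma_kd_k)$.

The iterates stay in the convex set $\operatorname{dom}f$, and $\|u_k\|\le\sigma_k$.

**Assumption 3 (accuracy of $y_k$).** For some non-increasing sequence $\varepsilon_k\to0$,

$$f_{x_k}(y_k)+\langle u_k,y_k\rangle\le\min_{x\in C}\big(f_{x_k}(x)+\langle u_k,x\rangle\big)+\varepsilon_k .$$

### 3.1 Analysis of the Algorithm

The following functions appear only in the analysis. The map

$$\psi(t)=\frac t2+\sup_{0<\tau\le t}\frac{\omega(\tau)}{\tau},\qquad \psi(0)=0,$$

is a continuous increasing bijection of $\mathbb R_+$. Let $r=\psi^{-1}$ and define

$$\eta(s)=s\,r(s),\qquad \pi(s)=\rho s\min\Big\{\tilde\gamma,\ \frac\delta D\,r\Big(\frac{(1-\rho)s}{D}\Big)\Big\},\qquad q(s)=\pi\Big(\frac{\eta(s)}2\Big).$$

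The quotients $\eta(s)/s$, $\pi(s)/s$ and $q(s)/s$ are positive and non-decreasing for $s>0$. Moreover,

$$r(s)\le2s,\qquad\omega(r(s))\le\eta(s)\le2s^2. \tag{2}$$

In the *Hölder case* $\omega(t)=Lt^{1+\nu}$ with $\nu\in(0,1]$, we put $p=1+1/\nu$. Then $\psi(t)=t/2+Lt^\nu$, so for some $c>0$,

$$\eta(s)\ge cs^p,\qquad\pi(s)\ge cs^p,\qquad q(s)\ge cs^{p^2}\qquad(0\le s\le1). \tag{3}$$

Quadratic growth functions correspond to $p=2$.

#### 3.1.1 Termination of the Line Search

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $\Delta_k>0$, the line search ends after finitely many trials, and $\rho\gamma_k\Delta_k\ge\pi(\Delta_k)$.*

See Section A.1 for the proof.

#### 3.1.2 Dissipation of Energy

Set $z_k=x_k-u_k$, $E_k=f(x_k)+\frac12\|u_k\|^2$ and $\Delta_k^+=\max\{\Delta_k,0\}$.

**Proposition 2.** *Under Assumptions 1 and 2,*

$$E_{k+1}+\pi(\Delta_k^+)+\sigma_{k+1}\|z_{k+1}-z_k\|\le E_k\qquad\text{for all }k. \tag{4}$$

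*The same holds with $\rho\gamma_k\Delta_k$ in place of $\pi(\Delta_k^+)$.*

See Section A.2 for the proof.

#### 3.1.3 Asymptotic Analysis

**Definition (KL property).** The function $f$ has the *KL property* at $\bar x\in\operatorname{dom}f$ if there are a neighborhood $U$ of $\bar x$, a number $a>0$, and a continuous concave $\varphi:[0,a)\to\mathbb R_+$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,a)$, such that

$$\varphi'\big(f(x)-f(\bar x)\big)\|\xi\|\ge1\quad\text{whenever } x\in U,\ \ 0<f(x)-f(\bar x)<a,\ \ \xi\in\hat\partial f(x). \tag{5}$$

If $\varphi(t)=ct^{1-\theta}$ is possible, $\theta$ is called a *KL exponent*.

A proper lsc function that is definable in an o-minimal structure has this property at every point where it has a subgradient [3, 6]. This covers the stationary points of all lsc semi-algebraic and globally subanalytic functions.

**Assumption 4 (slow friction).** All $\sigma_k$ are positive, and there is $K\ge1$ such that, for all large $k$,

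$$\sigma_k\le K\sigma_{2k},\qquad 2\varepsilon_k\le\eta(K\sigma_k),\qquad K\sigma_k\le k\,q(K\sigma_k).$$

**Theorem 3 (convergence of the whole sequence).** *Let Assumptions 1–3 hold, and let $(x_k)$ be generated by Algorithm 1.*

*(i) The sequence has a limit point. Every limit point $\bar x$ is stationary and satisfies $f(x_k)\to f(\bar x)$.*

*(ii) If Assumption 4 holds and $f$ has the KL property at every limit point, then $\sum_k\|z_{k+1}-z_k\|<\infty$, and $(x_k)$ converges to a stationary point.*

See Section A.3 for the proof. Part (i) with $\sigma_k\equiv0$ is the main theorem of [16]. Assumption 4 restricts only the parameters, and it can always be met.

**Proposition 4.** *For every growth function and every non-increasing $\varepsilon_k\to0$, some friction sequence satisfies Assumption 4. In the Hölder case, each of the following does:*

*(a) $\sigma_k=(k+1)^{-b}$ with $0<b\le1/(p^2-1)$, if $\varepsilon_k=O(\sigma_k^p)$;*

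*(b) $\sigma_k=1/\log(k+3)$, if $\varepsilon_k=O(k^{-c})$ for some $c>0$.*

See Section A.4 for the proof. For quadratic growth we may therefore take $\sigma_k=(k+1)^{-1/3}$ and allow errors $O(k^{-2/3})$, without knowing $L$ or $\varphi$. Choice (b) does not require $\nu$ either.

#### 3.1.4 Convergence Rates

Let $G_k=f(x_k)-\min_Cf_{x_k}$ be the maximal model improvement, which is the stationarity measure of [16].

**Theorem 5.** *Let Assumptions 1–3 hold in the Hölder case, with $\sigma_k=(k+1)^{-b}$, $b>0$, and $\varepsilon_k=O(\sigma_k^p)$.*

*(i) For every $k\ge1$ there is $i\in[k,2k)$ with $G_i=O(k^{-1/p}+k^{-b})$. For the same $i$, there are $\hat x$ and $\xi\in\hat\partial f(\hat x)$ with*

$$\|\hat x-x_i\|+\|\xi\|=O(k^{-1/p^2}+k^{-b}).$$

*(ii) Suppose that $f$ has KL exponent $\theta\in[\frac12,1)$ at every limit point, and that $b<1/(\theta p^2-1)$. Then $(x_k)$ converges to a stationary point $\bar x$, and*

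$$|f(x_k)-f(\bar x)|=O(k^{-\alpha}),\qquad\|x_k-\bar x\|=O(k^{-(\alpha-b)}),\qquad\alpha=\min\Big\{\frac b\theta,\frac1{\theta p^2-1}\Big\}.$$

See Section A.5 for the proof.

**Remark.** Let $p=2$. The choice $b=1/2$ retains the known worst-case rate $k^{-1/2}$ for the best $G_i$, and gives convergence whenever $\theta<3/4$. For $\theta=1/2$ it gives the rate $k^{-1}$ for the values and $k^{-1/2}$ for the iterates. The choice $b=1/3$ covers all KL objectives. Its bound on the best $G_i$ is only $k^{-1/3}$, but the second bound in (i) remains $k^{-1/4}$, as it is without friction.

### 3.2 Sharpness of the Analysis

The restrictions on $b$ do not come from the proof.

**Theorem 6.** *Let $m>2$ and*

$$f(t,v,w)=\frac{t^m}m+\frac{v^2}2\quad\text{on } C=[0,1]\times[-2,2]\times[-1,1],$$

*with $f=+\infty$ elsewhere. This function has KL exponent $\theta=1-1/m$ at its stationary points. Fix any parameters of Algorithm 1 such that $\sigma_k=O(k^{-b})$ for some*

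$$b>\frac1{4\theta-1}=\frac m{3m-4}.$$

*Then some run with exact subproblem solutions, and with models for the growth function $\omega(s)=8ms^2$, does not converge.*

See Section A.6 for the proof. For $p=2$ and $\theta\in(\frac12,1)$, the threshold in Theorem 5(ii) is therefore exact; we do not decide the boundary case $b=1/(4\theta-1)$. Taking large integers $m$, and using Theorem 3 and Proposition 4 for the converse, gives the following.

**Corollary 7.** *Let $\sigma_k=(k+1)^{-b}$ with $b>0$, and let the subproblems be solved exactly. All runs of Algorithm 1 converge, on all semi-algebraic problems with a quadratic growth function, if and only if $b\le1/3$.*

Finally, we show why the subproblem is modified. Call a deterministic method *untilted* if it has the following form. Before producing each iterate, it requests exact model minimizers at finitely many points. All these points and all iterates lie in the convex hull of $x_0$ and the answers received so far. This includes the method of [16] with any step size rule, and its away-step and fully corrective variants.

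**Proposition 8.** *Let $f(t,v,w)=v-t^2/2$ on $C=\{t\ge0,\ t^2\le v\le1,\ |w|\le1\}$, with linearizations as models and $x_0=(1,1,0)$. For every untilted method, there is a selection of model minimizers, depending only on the query point, for which the iterates do not converge to a stationary point.*

See Section A.7 for the proof. With $\sigma_k=(k+1)^{-1/3}$, Algorithm 1 converges on this problem for every selection.

## 4 Examples of Model Functions

**Example (additive composite problems).** Let $f=g+h$ on $C$, with $g$ proper, lsc and convex, and $h$ continuously differentiable near $C$. Linearizing $h$ gives the subproblem

$$\min_{x\in C}\ g(x)+\langle\nabla h(x_k)+u_k,x\rangle .$$

This is the oracle of [16], evaluated at a shifted gradient. For $g=0$ it is a single linear minimization over $C$.

**Example (Gauss–Newton).** Let $f=g\circ F$ on $C$, with $g$ convex and Lipschitz, and $F$ continuously differentiable near $C$. The subproblem is

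$$\min_{x\in C}\ g\big(F(x_k)+DF(x_k)(x-x_k)\big)+\langle u_k,x\rangle .$$

It differs from the one in [16] by a linear term, and is the oracle assumed in [20]. If $g$ and $C$ are polyhedral, both versions are linear programs with the same constraints.

## 5 Applications

**Sparse robust regression.** The regression problem in [16] minimizes $\|F(a,b)-y\|_1+\mu\|a\|_1$ over a box, with $F$ real analytic. This objective is globally subanalytic, and linearizing $F$ gives a quadratic growth function.

**Structured matrix factorization.** Consider $\frac12\|A-XY\|_F^2+g(X)$ over a semi-algebraic compact convex set, with $g$ finite, convex and semi-algebraic. This includes simplex, $\ell_1$ and nuclear norm constraints. The objective is semi-algebraic, and the additive composite model has quadratic growth. A linear subproblem over a nuclear norm ball still needs only one leading singular pair, although adding $u_k$ can destroy sparsity of the gradient.

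In both applications, Algorithm 1 with $\sigma_k=(k+1)^{-1/3}$ and $\varepsilon_k=O(k^{-2/3})$ converges to a single stationary point from every feasible start.

## 6 Conclusion

One additional vector turns the subsequential guarantee of [16] into convergence of the whole sequence for all KL objectives in that framework. The number of subproblems per iteration is unchanged. For quadratic growth functions, $k^{-1/3}$ is the fastest power-law decay of the friction that works on all semi-algebraic problems. Without the KL property we claim only stationarity of the limit points and the bounds of Theorem 5(i).

## A Proofs

### A.1 Proof of Proposition 1

Let $\gamma\in(0,1]$. Assumption 2 and convexity of the model give

$$f(x_k+\gamma d_k)\le f(x_k)+\gamma\big(f_{x_k}(y_k)-f_{x_k}(x_k)\big)+\omega(\gamma\|d_k\|).$$

Since $\|u_k\|\le\sigma_k$, we have $\nabla H_{\sigma_k}(u_k)=u_k$, and hence

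$$H_{\sigma_k}(u_k+\gamma d_k)\le\tfrac12\|u_k\|^2+\gamma\langle u_k,d_k\rangle+\tfrac12\gamma^2\|d_k\|^2 .$$

Add these inequalities and use $\omega(t)+t^2/2\le t\psi(t)$. The left side of (ALS) is then at most $E_k-\gamma\Delta_k+\gamma D\psi(\gamma D)$. So (ALS) holds whenever

$$\gamma\le\gamma^*:=\frac1D\,r\Big(\frac{(1-\rho)\Delta_k}D\Big).$$

The search therefore terminates. Either $\gamma_k=\tilde\gamma$, or $\gamma_k/\delta$ was rejected and $\gamma_k>\delta\gamma^*$. In both cases $\rho\gamma_k\Delta_k\ge\pi(\Delta_k)$. ∎

### A.2 Proof of Proposition 2

Put $e=u_k+\gamma_kd_k=x_{k+1}-z_k$. Then $u_{k+1}=P_{\sigma_{k+1}}e$ and $e-u_{k+1}=z_{k+1}-z_k$. By (1),

$$H_{\sigma_k}(e)\ge H_{\sigma_{k+1}}(e)=\tfrac12\|u_{k+1}\|^2+\sigma_{k+1}\|z_{k+1}-z_k\|.$$

Insert this in (ALS), which also holds when $\gamma_k=0$, and apply Proposition 1. ∎

### A.3 Proof of Theorem 3

By Assumption 3 and the definition of $\Delta_k$,

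$$f_{x_k}(x)\ge f(x_k)-\Delta_k-\varepsilon_k-\sigma_k\|x-x_k\|\qquad(x\in\operatorname{dom}f). \tag{6}$$

Assumption 2 then gives, for all $x\in\mathbb R^N$,

$$f(x)\ge f(x_k)-\Delta_k-\varepsilon_k-\sigma_k\|x-x_k\|-\omega(\|x-x_k\|). \tag{7}$$

**Stationarity of limit points.** By (4), $E_k$ decreases to a finite limit $f_\infty$, and $\sum_k\pi(\Delta_k^+)<\infty$. Hence $\Delta_k^+\to0$. Since $u_k\to0$, also $f(x_k)\to f_\infty$.

Limit points exist because $C$ is compact. Let $\bar x$ be one. Passing to the limit in (7) along a subsequence gives

$$f(x)\ge f_\infty-\omega(\|x-\bar x\|)\qquad\text{for all }x .$$

The choice $x=\bar x$ yields $f(\bar x)\ge f_\infty$, and lower semi-continuity yields the reverse inequality. As $\omega(t)=o(t)$, we obtain $0\in\hat\partial f(\bar x)$. This proves (i).

**Progress under the KL inequality.** From now on, let $h_k=E_k-f_\infty$, so that $h_k\downarrow0$. The next two lemmas do not use Assumption 4.

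**Lemma 9.** *Let $s>0$, $\sigma_k\le s$ and $\Delta_k+\varepsilon_k\le\eta(s)$. Then there are $\hat x$ and $\xi\in\hat\partial f(\hat x)$ with*

$$\|\hat x-x_k\|\le2s,\qquad\|\xi\|\le7s,\qquad f(x_k)-6s^2\le f(\hat x)\le f(x_k).$$

*Proof.* Write $r=r(s)$, and let $B$ be the closed ball of radius $r$ about $x_k$. By (7) and (2), $f\ge f(x_k)-3sr$ on $B$. Let $\hat x$ minimize the lsc function $f+\frac{4s}r\|\cdot-x_k\|^2$ over $B$. Comparison with $x_k$ gives

$$\frac{4s}r\|\hat x-x_k\|^2\le f(x_k)-f(\hat x)\le3sr\le6s^2 .$$

Thus $\|\hat x-x_k\|\le\frac{\sqrt3}2r\le2s$, and $\hat x$ is an interior point of $B$. It follows that $\xi=-\frac{8s}r(\hat x-x_k)$ belongs to $\hat\partial f(\hat x)$, and $\|\xi\|\le4\sqrt3\,s\le7s$. ∎

Assume now that $f$ has the KL property at each point of the set $\Omega$ of limit points. This set is compact, and $f=f_\infty$ on it. Cover it by finitely many open KL neighborhoods. Let $U$ be their union, $a$ the smallest of their levels, and $\varphi$ the sum of their functions. Then (5) holds on $U$ with $f_\infty$ in place of $f(\bar x)$. Define on $[0,a)$

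$$\chi(t)=14\varphi(t/2)+8\sqrt t,\qquad S(t)=\frac1{\chi'(t)}\ \ (t>0),\qquad S(0)=0 .$$

Since $\chi$ is concave and $\chi(0)=0$, the function $S$ is non-decreasing and

$$t\le\chi(t)S(t). \tag{8}$$

**Lemma 10.** *There are $k_0$ and $s_0>0$ such that, for $k\ge k_0$ and $0<s\le s_0$,*

$$\sigma_k\le s,\quad2\varepsilon_k\le\eta(s),\quad S(h_k)>s\qquad\Longrightarrow\qquad h_k-h_{k+1}\ge q(s).$$

*Proof.* Choose $s_0$ so that $U$ contains all points within distance $3s_0$ of $\Omega$. Choose $k_0$ so that $\operatorname{dist}(x_k,\Omega)\le s_0$ and $h_k<a$ for $k\ge k_0$.

We have $\chi'(t)=7\varphi'(t/2)+4/\sqrt t$. So $S(h_k)>s$ implies

$$7s\,\varphi'(h_k/2)<1\qquad\text{and}\qquad h_k>16s^2 .$$

Suppose that $\Delta_k\le\eta(s)/2$. Lemma 9 gives $\hat x\in U$ and $\xi\in\hat\partial f(\hat x)$ with $\|\xi\|\le7s$ and

$$a>h_k\ge f(\hat x)-f_\infty\ge h_k-\tfrac12s^2-6s^2\ge h_k/2>0 .$$

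By (5) and concavity of $\varphi$, we get $1\le7s\,\varphi'(h_k/2)$, a contradiction. Hence $\Delta_k>\eta(s)/2$, and (4) gives the claim. ∎

**The energy keeps pace with the friction.** Let Assumption 4 hold. We claim that, for all large $k$,

$$S(h_{2k})\le s:=K\max\{\sigma_k,h_k\}. \tag{9}$$

For large $k$ we have $s\le s_0$. For all $i\ge k$ we also have $\sigma_i\le s$ and $2\varepsilon_i\le\eta(K\sigma_k)\le\eta(s)$. Moreover $kq(s)\ge s$, because $q(s)/s$ is non-decreasing and $s\ge K\sigma_k$.

If (9) failed, then $S(h_i)>s$ for $k\le i<2k$. Lemma 10 would give $h_{2k}\le h_k-kq(s)\le h_k-s\le0$. Then $S(h_{2k})=0$, a contradiction. This proves (9).

Combining (8), (9) and $\sigma_k\le K\sigma_{2k}$, and using $\chi(h_{2k})\to0$, we obtain for large $k$

$$\frac{h_{2k}}{\sigma_{2k}}\le K^2\chi(h_{2k})\max\Big\{1,\frac{h_k}{\sigma_k}\Big\}\le\frac12\max\Big\{1,\frac{h_k}{\sigma_k}\Big\}.$$

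Hence $h_k\le\sigma_k$ for all sufficiently large powers of two $k$. Given a large $i$, choose such a $k$ with $2k\le i<4k$. By (9),

$$S(h_i)\le S(h_{2k})\le K\sigma_k\le K^3\sigma_{4k}\le K^3\sigma_{i+1}. \tag{10}$$

**Finite length.** For large $i$ with $h_i>0$, inequalities (4) and (10) and concavity of $\chi$ give

$$\|z_{i+1}-z_i\|\le\frac{h_i-h_{i+1}}{\sigma_{i+1}}\le K^3\chi'(h_i)(h_i-h_{i+1})\le K^3\big(\chi(h_i)-\chi(h_{i+1})\big).$$

If $h_i=0$, then $z_{i+1}=z_i$ by (4). Summation shows that $(z_k)$ has finite length, so it converges. Since $\|x_k-z_k\|\le\sigma_k\to0$, the sequence $(x_k)$ has the same limit, which is stationary by (i). ∎

### A.4 Proof of Proposition 4

Choose positive integers $k_n$, $n\ge1$, with $k_{n+1}\ge2k_n$ and

$$2\varepsilon_k\le\eta(2^{-n}),\qquad kq(2^{-n})\ge2^{-n}\qquad\text{for all }k\ge k_n .$$

Set $\sigma_k=2^{-n}$ for $k_n\le k<k_{n+1}$, and $\sigma_k=1$ for $k<k_1$. If $k<k_{n+1}$, then $2k<k_{n+2}$, so $\sigma_k\le2\sigma_{2k}$. By monotonicity of $\eta$ and of $q(s)/s$, Assumption 4 holds with $K=2$.

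In cases (a) and (b), the sequences $\sigma_k/\sigma_{2k}$ and $\varepsilon_k/\sigma_k^p$ are bounded, and $\liminf_k k\sigma_k^{p^2-1}>0$. By (3), every sufficiently large $K$ satisfies Assumption 4. ∎

### A.5 Proof of Theorem 5

(i) By (4), some $i\in[k,2k)$ satisfies $\pi(\Delta_i^+)\le(f(x_0)-\inf f)/k$. By (3), $\Delta_i^+=O(k^{-1/p})$. Inequality (6) gives $G_i\le\Delta_i+\varepsilon_i+D\sigma_i$, which is the first bound. For the second, apply Lemma 9 with $s$ equal to a sufficiently large constant times $k^{-1/p^2}+k^{-b}$.

(ii) The function $\varphi$ in Lemma 10 is now a multiple of $t^{1-\theta}$. Since $\theta\ge\frac12$, there is $c_1>0$ with $S(t)>c_1t^\theta$ for small $t>0$. By (3), there is $K\ge1$ with $2\varepsilon_i\le\eta(K\sigma_i)$ for large $i$.

Put $\beta=\theta p^2\ge2$. For large $i$, Lemma 10 applies with $s=c_1h_i^\theta$ whenever this number is at least $K\sigma_i$. So, for some $c_2>0$ and all large $i$,

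$$h_i\le(K\sigma_i/c_1)^{1/\theta}\qquad\text{or}\qquad h_{i+1}\le h_i-c_2h_i^\beta .$$

If the first alternative holds for some $i\in[k,2k)$, then $h_{2k}=O(k^{-b/\theta})$. Otherwise, and if $h_{2k}>0$, convexity of $t\mapsto t^{1-\beta}$ gives $h_{i+1}^{1-\beta}\ge h_i^{1-\beta}+(\beta-1)c_2$ for all these $i$. Then $h_{2k}=O(k^{-1/(\beta-1)})$. By monotonicity, $h_k=O(k^{-\alpha})$.

By (4),

$$\sum_{i=k}^{2k-1}\|z_{i+1}-z_i\|\le\frac{h_k}{\sigma_{2k}}=O(k^{-(\alpha-b)}).$$

As $\alpha>b$, summing over the blocks $[2^nk,2^{n+1}k)$ shows that $z_k$ converges to some $\bar x$ at this rate. Finally, $\|x_k-z_k\|\le\sigma_k$ and $|f(x_k)-f_\infty|\le h_k+\sigma_k^2/2$. Since $\alpha\le2b$, both stated rates follow, and Theorem 3(i) shows that $\bar x$ is stationary with $f(\bar x)=f_\infty$. ∎

### A.6 Proof of Theorem 6

The function $f$ is convex, and its stationary points are the points $(0,0,w)\in C$. For $x=(t,v,w)\in C$ and $\xi\in\hat\partial f(x)$, convexity gives $f(x)\le\|\xi\|\,\|(t,v)\|\le c\|\xi\|f(x)^{1/m}$. This proves the claim about the KL exponent.

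We may assume $b<1$. Below, $\nabla f$ is the gradient of the formula defining $f$, and superscripts denote coordinates.

**Prescribing a direction.** Let $g=\nabla f(x_k)+u_k$. Suppose that $d$ satisfies

$$x_k+d\in C,\qquad A:=-\langle g,d\rangle>0,\qquad\|g\|^2\le15mA. \tag{11}$$

On $C$, define the convex function

$$f_{x_k}(x)=f(x_k)+\langle\nabla f(x_k),x-x_k\rangle+\frac{\langle g,x-x_k\rangle^2}{2A}.$$

It differs from $f$ by at most $\frac12(m-1+15m)\|x-x_k\|^2$, so it is a model for $\omega(s)=8ms^2$. Up to a constant, $f_{x_k}+\langle u_k,\cdot\rangle$ equals $\ell+\ell^2/(2A)$ with $\ell=\langle g,x-x_k\rangle$. Hence $y_k=x_k+d$ is an exact minimizer, and $\Delta_k=A/2$.

**The run.** Start at $(t_0,0,0)$ with $t_0^{m-2}=\frac12$. We maintain

$$t_k>0,\qquad u_k^t\le0,\qquad z_k^t\le t_0,\qquad|z_k^w|\le1. \tag{12}$$

In particular $t_k\le t_0$. Put $Q_k=t_k^m+v_k^2>0$ and $\kappa=1/(4m)$.

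*Long step, used if $Q_k\ge72m\sigma_k$.* Choose $\hat w\in\{-1,1\}$ with $|\hat w-w_k|\ge1$, and let

$$d=(-\kappa t_k,\,-\kappa v_k,\,\hat w-w_k).$$

Then $x_k+d\in C$, $\|d\|\le3$ and $3\sigma_k\le\kappa Q_k/6$. Consequently,

$$\tfrac56\kappa Q_k\le A\le\tfrac76\kappa Q_k,\qquad\|g\|^2\le2Q_k+2\sigma_k^2\le3Q_k\le15mA,$$

so (11) holds. For $\gamma\in[0,1]$, the derivative of $\gamma\mapsto f(x_k+\gamma d)$ is at most $-\kappa(1-\kappa)^{m-1}Q_k\le-\frac34\kappa Q_k$. As $H_{\sigma_k}$ is $\sigma_k$-Lipschitz, the left side of (ALS) is at most

$$E_k-\tfrac34\gamma\kappa Q_k+3\gamma\sigma_k\le E_k-\tfrac7{12}\gamma\kappa Q_k\le E_k-\gamma\Delta_k .$$

Thus $\gamma_k=\tilde\gamma$ and $|w_{k+1}-w_k|\ge\tilde\gamma$.

*Short step, used otherwise.* If $g=0$, take the linearization and $y_k=x_k$, so that $\gamma_k=0$. If $g\ne0$, choose $\varsigma\in\{-1,1\}$ with $\varsigma g^v\ge0$, and let $d=-g-(0,\varsigma,0)$. Then $A=\|g\|^2+|g^v|$, $|d^v|\ge1$, and

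$$x_k+d=\big(z_k^t-t_k^{m-1},\ -u_k^v-\varsigma,\ z_k^w\big).$$

By (12), the first coordinate lies in $[t_k/2,t_0]$, and this point belongs to $C$. So (11) holds.

Both kinds of step preserve (12). Indeed, they give $0<t_{k+1}\le t_0$ and $u_k^t+\gamma_kd_k^t\le0$. Clipping multiplies a vector by a number in $[0,1]$. So $u_{k+1}^t\le0$, and $z_{k+1}$ lies on the segment from $z_k$ to $x_{k+1}$.

**There are infinitely many long steps.** Suppose not. Then $Q_k=O(k^{-b})$, and hence $0\le E_k=O(k^{-b})$.

In a short step with $g\ne0$, convexity and $|d^v|\ge1$ bound the left side of (ALS) from below by $E_k-\gamma A+\gamma^2/2$. Acceptance forces $\gamma_k\le2A=4\Delta_k$. By Proposition 2, every short step therefore satisfies

$$E_k-E_{k+1}\ge\rho\gamma_k^2/4 .$$

For large $k$, the Cauchy–Schwarz inequality gives $\sum_{i=k}^{2k-1}\gamma_i\le(4kE_k/\rho)^{1/2}$. Summing over dyadic blocks, we get

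$$\sum_{i<k}\gamma_i=O(k^{(1-b)/2}).$$

Since $u_k^t\le0$, a short step also satisfies $t_{k+1}\ge t_k(1-\gamma_kt_k^{m-2})$, where $\gamma_kt_k^{m-2}\le\frac12$. There is $c>0$ with $(1-s)^{2-m}\le1+cs$ on $[0,\frac12]$. Hence $t_{k+1}^{2-m}\le t_k^{2-m}+c\gamma_k$, and so

$$t_k^m\ge c'k^{-\frac{m(1-b)}{2(m-2)}}$$

for some $c'>0$ and all large $k$. But $t_k^m\le Q_k=O(k^{-b})$. This forces $b\le\frac{m(1-b)}{2(m-2)}$, that is, $b\le m/(3m-4)$, a contradiction.

Thus $|w_{k+1}-w_k|\ge\tilde\gamma$ infinitely often, and $(x_k)$ does not converge. ∎

### A.7 Proof of Proposition 8

At a point with first coordinate $t$, the minimizers of the linearization over $C$ are $(t/2,t^2/4,w)$ with $|w|\le1$. In particular, stationary points have $t=0$.

A map $\varsigma:(0,1]\to\{-1,1\}$ defines the selection $(t/2,t^2/4,\varsigma(t))$. By induction, all queries and answers have a positive first coordinate, so $\varsigma$ determines the run. Suppose that the method converges to a stationary point for every $\varsigma$.

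Let $\varsigma$ equal a constant $e$ on $(0,a]$, with $0<a\le1$. Then $x_0$ and all answers satisfy $|w-e|\le4t/a$, because each of them has $w=e$ or $t\ge a/2$. This inequality passes to convex combinations. Since $t_k\to0$, it follows that $w_k\to e$.

Start with $a_0=1$ and $\varsigma_0\equiv1$. Suppose that $\varsigma_n=(-1)^n$ on $(0,a_n]$. In the run defined by $\varsigma_n$, choose $k_n\ge n$ with $|w_{k_n}-(-1)^n|<\frac12$. Choose $a_{n+1}\in(0,a_n/2)$ below the first coordinates of the finitely many queries that precede $x_{k_n}$. Let $\varsigma_{n+1}$ equal $\varsigma_n$ on $(a_{n+1},1]$ and $(-1)^{n+1}$ on $(0,a_{n+1}]$.

The maps $\varsigma_n$ converge pointwise to a map $\varsigma$ that agrees with $\varsigma_n$ on $(a_{n+1},1]$. The runs defined by $\varsigma$ and $\varsigma_n$ therefore coincide up to $x_{k_n}$. So the run defined by $\varsigma$ satisfies $|w_{k_n}-(-1)^n|<\frac12$ for every $n$. It does not converge, a contradiction. ∎

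## References

1. S. Adly, H. Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM J. Optim.* 30, 2020.
2. F. S. Aktas, C. Kroer. Strongly convex maximization via the Frank–Wolfe algorithm with the Kurdyka–Łojasiewicz inequality. arXiv:2505.00221.
3. H. Attouch, J. Bolte, P. Redont, A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* 35, 2010.
4. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
5. J. Bolte, C. W. Combettes, É. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. arXiv:2202.08711.
6. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.
7. J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.
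8. S. Bonettini, P. Ochs, M. Prato, S. Rebegoldi. An abstract convergence framework with application to inertial inexact forward–backward methods. arXiv:2302.07545.
9. M. Brokate, J. Sprekels. *Hysteresis and Phase Transitions.* Springer, 1996.
10. D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Math. Program.* 185, 2021.
11. S. Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. *Math. Program.* 173, 2019.
12. K.-H. Giang-Tran, N. Ho-Nguyen, D. Lee. A projection-free method for solving convex bilevel optimization problems. arXiv:2311.09738.
13. I. Konnov. Gradient methods with regularization for constrained optimization problems and their complexity estimates. arXiv:1705.01396.
14. S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.
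15. G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.* 26, 2016.
16. Y. Malitsky, P. Ochs. Model function based conditional gradient method with Armijo-like line search. *ICML*, 2019.
17. M. C. Mukkamala, J. Fadili, P. Ochs. Global convergence of model function based Bregman proximal minimization algorithms. arXiv:2012.13161.
18. P. Ochs, J. Fadili, T. Brox. Non-smooth non-convex Bregman minimization: unification and new algorithms. *J. Optim. Theory Appl.* 181, 2019.
19. F. Rinaldi, D. Zeffiro. A unifying framework for the analysis of projection-free first-order methods under a sufficient slope condition. arXiv:2008.09781.
20. M.-L. Vladarean, N. Doikov, M. Jaggi, N. Flammarion. Linearization algorithms for fully composite optimization. *COLT*, 2023.
21. J. Xu, G. Li, T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263.
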